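# Consistent Posteriors in the Realizable and Nonrealizable Cases of the Sequence Prediction Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbols from a finite alphabet are produced by an unknown process, and a forecaster who has an arbitrary set $\mathcal C$ of models must give probabilities for each next symbol. Ryabko (2011) proved that if some predictor succeeds, in expected average KL divergence, whenever one of the models does, then so does a Bayes mixture of countably many models. That theorem concerns the posterior mean of the forecasts, which can be right while every model in the posterior is wrong. Under the same hypothesis we obtain a prior that has two further properties. Its posterior has entropy $O(\log n)$ after every possible sequence of $n$ observations. Moreover, a single model drawn from the posterior gives forecasts that are asymptotically correct on average, provided the cumulative KL divergence of the process from $\mathcal C$ is $o(n/\log n)$. We show that neither order can be improved by any choice of prior. It follows that a solvable realizable problem always admits a consistent posterior, while a solvable non-realizable problem need not. No assumptions are made on the structure of $\mathcal C$ or on the dependence in the data.

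## 1. Introduction

Observations $x_1,x_2,\dots$ from a finite set $\mathcal X$ arrive one at a time, and before each of them a forecaster announces a distribution on $\mathcal X$. Both the forecaster and the source of the data are described by probability measures on $\mathcal X^\infty$. A set $\mathcal C$ of such measures is given. In the realizable case the source belongs to $\mathcal C$. In the non-realizable case of Ryabko (2011) it is only known that some element of $\mathcal C$ predicts the source, meaning that its cumulative Kullback–Leibler (KL) loss over $n$ steps is $o(n)$.

In both cases, if there is a solution then there is one of the form $\sum_k w_k\mu_k$ with $\mu_k\in\mathcal C$ (Ryabko, 2010, 2011). The realizable result was later extended to sets with positive minimax loss (Ryabko, 2017). It was then given a finite-time form: a mixture matches any predictor on $\mathcal C$ up to $8\log n+O(\log\log n)$ (Ryabko, 2019). For completely arbitrary sources, on the other hand, all mixtures can be suboptimal (Ryabko, 2016). The book of Ryabko (2020) collects this theory.

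These results say nothing about whether the posterior finds good models. For example, let $\mathcal C$ consist of the fair coin and of all deterministic binary sequences that are eventually zero. For each word $x$ of length $t\ge1$, put weight $2^{-t}/(t(t+1))$ on the sequence $x00\cdots$. The mixture solves both problems. Yet on fair-coin data every model in the posterior makes a deterministic forecast at every step, and only their average is close to $1/2$.

In this example a better prior is obvious. We ask whether a better prior always exists.

The closest earlier work on this question is that of Poland (2006), who bounds the loss of a model drawn from the posterior by an entropy potential. There the set is countable, the prior is given, and the source has positive prior weight. Selection of the most probable model has been studied in the same setting (Poland and Hutter, 2005; Li et al., 2026). General consistency theorems, such as those of Schwartz (1965) and Shalizi (2009), assume prior-mass conditions together with tests or sieves. Grünwald and Langford (2007) and Grünwald and van Ommen (2017) give misspecified problems in which the posteriors of particular priors are inconsistent, and discuss the gap between the mixture and its components. A known remedy is to temper the likelihood (see Bhattacharya et al., 2019). Here we keep Bayes' rule and choose only the prior.

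We show that the answer depends on the distance from the source to $\mathcal C$, and we find the critical order. Whenever a solution exists, there is a discrete prior whose mixture is a solution and whose posterior is consistent for all sources at cumulative divergence $o(n/\log n)$ from an element of $\mathcal C$. The average loss of the given solution may tend to zero arbitrarily slowly, with no uniformity over sources. Conversely, there is a set $\mathcal C$ that has a solution but on which every prior fails for some source at divergence $O(n/\log n)$.

## 2. Notation and Definitions

Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm on $\mathbb R^{\mathcal X}$. The length of a word $x$ is $|x|$, and $x_{1..t}$ stands for $x_1,\dots,x_t$. For a measure $\mu$ on $\mathcal X^\infty$, we write $\mu(x)$ for the measure of the cylinder determined by $x$, and $\mu(\cdot|x)$ for the conditional distribution of the next symbol. The set $\mathcal C$ is non-empty and need not be measurable.

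For probability measures $\tau$ and $\rho$ put
$$
d_n(\tau,\rho):=\sum_{|x|=n}\tau(x)\log\frac{\tau(x)}{\rho(x)},\qquad
d_n(\tau,\mathcal C):=\inf_{\mu\in\mathcal C}d_n(\tau,\mu).
$$
By the chain rule, $d_n(\tau,\rho)$ is the expected sum of the KL divergences between the first $n$ forecasts of $\tau$ and $\rho$. We say that $\rho$ *predicts* $\tau$ if $d_n(\tau,\rho)=o(n)$. Jensen's inequality gives, for every $f:\mathcal X^n\to[0,\infty)$,
$$
\mathbf E_\tau\log f\le d_n(\tau,\rho)+\log\mathbf E_\rho f. \tag{1}
$$

Let $W:\mathcal C\to[0,\infty)$ be summable and non-zero. Its support is then countable, and we call it a *discrete prior* if its sum is 1. Its mixture and its posterior are
$$
\nu_W:=\sum_\sigma W(\sigma)\sigma,\qquad
\pi_W(\sigma|x):=\frac{W(\sigma)\sigma(x)}{\nu_W(x)}.
$$
The entropy of the posterior and the posterior variance of the forecasts are
$$
H_W(x):=-\sum_\sigma\pi_W(\sigma|x)\log\pi_W(\sigma|x),
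$$
$$
V_W(x):=\sum_\sigma\pi_W(\sigma|x)\,\|\sigma(\cdot|x)-\nu_W(\cdot|x)\|^2\le1.
$$
Neither changes when $W$ is multiplied by a constant.

**Definition.** The *posterior loss* of a prior $W$ on $\tau$ is
$$
s_n(\tau,W):=\mathbf E_\tau\sum_{t=0}^{n-1}\sum_\sigma\pi_W(\sigma|x_{1..t})\,
\|\sigma(\cdot|x_{1..t})-\tau(\cdot|x_{1..t})\|^2,
$$
where the inner sum is taken to be 2 if the posterior is undefined. The posterior is *consistent for $\tau$* if $s_n(\tau,W)=o(n)$.

Thus $s_n$ is the loss of the forecaster who, at each step, draws one model from the posterior and follows it. Since $\mathcal X$ is finite, the total variation and Hellinger distances between forecasts give the same notion of consistency. The bias–variance decomposition and Pinsker's inequality imply
$$
s_n(\tau,W)\le\sum_{t=0}^{n-1}\mathbf E_\tau V_W(x_{1..t})+2d_n(\tau,\nu_W). \tag{2}
$$

## 3. Sequence Prediction Problems

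We use the numbering of Ryabko (2011).

**Problem 1** (realizable case). Find a measure that predicts every element of $\mathcal C$.

**Problem 2** (non-realizable case). Find a measure that predicts every $\tau$ predicted by at least one element of $\mathcal C$.

The result to be strengthened is the following. Our proofs do not use it.

**Theorem A** (Ryabko, 2011, Section 5). *If Problem 2 has a solution for $\mathcal C$, then there is a discrete prior $W$ on $\mathcal C$ such that $\nu_W$ is a solution.*

## 4. Prediction with a Consistent Posterior

The main result is a finite-time statement about an arbitrary predictor $\rho$.

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $c$, depending only on $\varepsilon$ and $|\mathcal X|$, with the following property. For every set $\mathcal C$ and every probability measure $\rho$ there is a discrete prior $W$ on $\mathcal C$ such that, for all $n\ge2$ and all $\tau$ with $d_n(\tau,\rho)$ and $d_n(\tau,\mathcal C)$ finite:*

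*(i) $d_n(\tau,\nu_W)\le d_n(\tau,\mathcal C)+(1+\varepsilon)d_n(\tau,\rho)+c\log n$;*

*(ii) $\nu_W(x)>0$ and $H_W(x)\le c\log n$ for every $x\in\mathcal X^n$ that has positive probability under some element of $\mathcal C$;*

*(iii) with $r_n:=d_n(\tau,\rho)+\log n$,*
$$
\sum_{t=0}^{n-1}\mathbf E_\tau V_W(x_{1..t})^2
\le c\left(d_n(\tau,\mathcal C)+\frac{r_n}{\log(2+r_n)}\right)\log n .
$$

The proof is given in Section 6. The contribution is in (ii) and (iii). Statement (i) shows that they cost the mixture little; for $\tau\in\mathcal C$ it does not improve on the bound of Ryabko (2019).

**Corollary 2.** *If Problem 2 has a solution for $\mathcal C$, then there is a discrete prior $W$ on $\mathcal C$ such that:*

*(a) $\nu_W$ solves Problem 2;*

*(b) the posterior has entropy $O(\log n)$, uniformly over the histories of length $n$ that are possible under $\mathcal C$;*

*(c) the posterior is consistent for every $\tau$ such that $d_n(\tau,\mu)=o(n/\log n)$ for some $\mu\in\mathcal C$.*

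*If Problem 1 has a solution, then there is a discrete prior whose mixture solves Problem 1, which satisfies (b), and whose posterior is consistent for every $\mu\in\mathcal C$.*

**Proof.** Apply Theorem 1 to a solution $\rho$. Statements (a) and (b) follow from (i) and (ii). For $\tau$ as in (c) we have $r_n=o(n)$. Considering separately $r_n\le\sqrt n$ and $r_n>\sqrt n$, we get
$$
\frac{r_n}{\log(2+r_n)}\le2\sqrt n+\frac{2r_n}{\log n}=o(n/\log n).
$$
Hence the sum in (iii) is $o(n)$. By the Cauchy–Schwarz inequality, $\sum_{t<n}\mathbf E_\tau V_W(x_{1..t})=o(n)$, and (2) gives (c). For Problem 1, use the same argument with $\tau\in\mathcal C$. ∎

By (b) and Markov's inequality, for each fixed $\gamma>0$ all but $\gamma$ of the posterior mass is carried by polynomially many models.

The next theorem shows that the orders in (b) and (c) are the best possible, even for a set whose prediction problem is easy.

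**Theorem 3.** *Let $\mathcal X=\{0,1\}$. There are a set $\mathcal C$ and a probability measure $\rho$ with*
$$
\rho(x)\ge e^{-O(\log^2n)}\sup_{\mu\in\mathcal C}\mu(x)\qquad\text{for all }x\in\mathcal X^n,
$$
*so that $\rho$ solves Problem 2, for which the following holds. For every discrete prior $W$ on $\mathcal C$ there are $\tau$ and $\mu\in\mathcal C$ such that*
$$
d_n(\tau,\mu)=O(n/\log n)\qquad\text{and}\qquad\liminf_{n\to\infty}\frac1n s_n(\tau,W)>0.
$$
*If $\nu_W$ solves Problem 2, then also $H_W(x)\ge\frac12\log|x|-O(1)$ for arbitrarily long words $x$.*

**Proof.** The source will make about $\sqrt n$ groups of models almost equally probable. These groups then contradict each other for about $\log n$ steps, after which a single symbol restores their weights.

*The set $\mathcal C$.* Fix a large $j_0$. All measures toss a fair coin up to time $2^{j_0}$. For $j\ge j_0$, stage $j$ consists of the $\ell:=2^j$ steps following time $2^j$. Put $k:=\lfloor j/2\rfloor$ and $m=m_j:=2^k$.

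A measure in $\mathcal C$ is specified by an arbitrary choice of a *type* $i_j\in\{0,\dots,m_j\}$ for each stage. Its forecasts in stage $j$ depend only on $i_j$ and on the symbols seen in that stage.

The *capital* of a type is the probability it has given to the observed part of the stage, divided by the fair-coin probability. An *adjustment* with factors $f_i\in(0,2]$ is a step at which type $i$ gives probability $f_i/2$ to the symbol 0. If 0 occurs, its capital is multiplied by $f_i$.

A stage opens with a header of $(m+2)(j+1)+1=o(\ell)$ symbols, during which all types toss a fair coin. The header encodes a mode, A or B, a type $i_*$, and integers $b_0,\dots,b_m\in\{0,\dots,\ell\}$ with $b_{i_*}=0$. After an invalid header all types toss a fair coin until the stage ends. After a valid one, type $i_*$ does so, and the other types behave as follows.

In mode A they give probability $3/4$ to 0 at every step but the last. The last step is an adjustment that brings their capital to $2^{-\ell}$. This is possible because a step at most halves the capital.

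In mode B there is first an adjustment with factors $2^{-b_i}$. It is followed by as many rounds of $k+1$ steps as fit in the stage, and the remaining steps are fair. Label the $m$ types other than $i_*$, in order, by the words $u\in\{0,1\}^k$. After $r<k$ steps of a round, type $u$ is *active* if these $r$ symbols are $u_1,\dots,u_r$. An active type gives probability
$$
\frac{1+2^{r+1}}{2+2^{r+1}}\ge\frac34
$$
to $u_{r+1}$, and an inactive type tosses a fair coin. Relative to the start of the round, the capital is therefore $(1+2^r)/2$ after $r$ agreements, and $1/2$ once there has been a disagreement. Step $k+1$ is an adjustment by the reciprocal of this relative capital, which is at most 2.

Let $\rho$ be obtained by choosing the types independently and uniformly. For $|x|=n$ and $\mu\in\mathcal C$ we have $\rho(x)\ge\mu(x)\prod_{j:\,2^j<n}(m_j+1)^{-1}$, which is the required bound.

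*The source.* Fix $W$. The measure $\tau$ outputs a prescribed header in each stage, outputs 0 at all adjustments, and otherwise tosses a fair coin. Under $\tau$ the capitals at the end of a stage are positive and non-random. By induction, the posterior at the start of each stage is non-random, so we may use it to prescribe the header.

Let $p_i$ be the posterior mass of type $i$ at the start of the stage, and let $i_*$ minimize it. If $\max_ip_i>2^\ell p_{i_*}$, choose mode A, with all $b_i=0$. Otherwise choose mode B, with $b_i:=\lfloor\log_2(p_i/p_{i_*})\rfloor$.

Let $\mu$ have type $i_*$ in every stage. It tosses a fair coin along every history possible under $\tau$. It therefore loses $\log2$ at header and adjustment steps and nothing elsewhere, so
$$
d_n(\tau,\mu)=O\Big(\sum_{j:\,2^j<n}\big(j2^{j/2}+2^j/j\big)\Big)=O(n/\log n).
$$

*The posterior.* During a stage, the posterior mass of type $i$ is proportional to its *score*, defined as $p_i$ times its capital.

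In mode A, the initially heaviest type always has score greater than $p_{i_*}$. So at least half of the posterior is on types other than $i_*$. The posterior loss is then at least $1/16$ at every step between the header and the last step.

In mode B, all scores at the start of a round lie in $[p_{i_*},2p_{i_*})$. After $r<k$ steps there are $2^{k-r}$ active types, each with score at least $2^{r-1}p_{i_*}$. Their total score is at least $mp_{i_*}/2$, and that of the other types is at most $2(m+1)p_{i_*}\le4mp_{i_*}$. Hence the active types have posterior mass at least $1/9$, and the posterior loss at this step is at least $1/72$.

In either mode these bounds apply to $(1-o(1))\ell$ steps of the stage. This proves that $\liminf s_n/n>0$.

Finally, suppose that $\nu_W$ solves Problem 2, so that it predicts $\tau$. In mode A it gives probability at least $5/8$ to 0 at $(1-o(1))\ell$ steps at which $\tau$ is fair. Thus mode A occurs only finitely often. In mode B, after the first adjustment, each type has posterior mass at most $2/m$. The entropy is then at least $\log(m/2)=\frac12\log\ell-O(1)$. ∎

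Only the posterior masses of the types were used, so the proof applies equally to non-discrete priors on the sequences of types.

## 5. Discussion

Problems 1 and 2 share the property that a solution, if there is one, can be found among Bayes mixtures. They differ once we ask that the posterior be consistent. This can always be arranged in Problem 1. In Problem 2 it can be arranged for misspecification $o(n/\log n)$, and in general no further.

The logarithm has the same origin in the upper and lower bounds. A posterior with entropy of order $\log n$ can sustain disagreement for about $\log n$ steps, and the source can renew the disagreement at a constant cost in divergence.

Several questions remain. Theorem 1 bounds the sum of the squared variances, which determines the threshold for consistency but need not give the best rate for $s_n$. The proof uses the finiteness of the alphabet to control all histories at once. It also gives no efficient way of computing the prior.

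## 6. Proof of Theorem 1

We first construct a prior that satisfies (i) and (ii). We then add weight to it so as to nearly minimize a functional that penalizes disagreement and large entropy. Statement (iii) will follow because adding one more element of $\mathcal C$ cannot decrease this functional by much.

Let $\mathcal T$ be the set of words, including the empty one, that have positive probability under some element of $\mathcal C$. All sums over words are restricted to $\mathcal T$. Put $\beta:=1/(1+\varepsilon)$, and let $\bar\rho$ be the average of $\rho$ and the uniform i.i.d. measure. The letter $c$ denotes constants that depend only on $\varepsilon$ and $|\mathcal X|$ and may change from line to line.

*Step 1: a starting prior.* We construct a prior $W_0$ whose mixture $\nu_0$ is positive on $\mathcal T$ and which satisfies, for all $t\ge0$,
$$
\sum_{|x|=t}\bar\rho(x)\left(\frac{\mu(x)}{\nu_0(x)}\right)^{\beta}\le c(t+1)^3\qquad(\mu\in\mathcal C), \tag{3}
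$$
$$
H_{W_0}(x)\le\frac2{1-\beta}\log\big(c(t+1)\big)\qquad(x\in\mathcal T,\ |x|=t). \tag{4}
$$

We begin with the first-order argument used for reverse information projections (Li, 1999). For $t\ge1$, take the convex hull of the vectors $(\sigma(x)^\beta)_{x\in\mathcal T,|x|=t}$, $\sigma\in\mathcal C$. Its closure is compact and contains a strictly positive vector. So $\sum_x\bar\rho(x)\log y(x)$ attains its maximum over the closure at a strictly positive vector $y^*$. Differentiating in the direction of $\mu^\beta$ gives
$$
\sum_{|x|=t}\bar\rho(x)\mu(x)^\beta/y^*(x)\le1\qquad(\mu\in\mathcal C).
$$
Choose a finitely supported prior $p_t$ with $\sum_\sigma p_t(\sigma)\sigma(x)^\beta\ge y^*(x)/2$ for all these $x$. Put
$$
p:=\sum_{t\ge1}\frac{p_t}{t(t+1)},\qquad y(x):=\sum_\sigma p(\sigma)\sigma(x)^\beta .
$$
Then $y>0$ on $\mathcal T$, and for all $t\ge0$ and $\mu\in\mathcal C$,
$$
\sum_{|x|=t}\bar\rho(x)\mu(x)^\beta/y(x)\le2(t+1)^2. \tag{5}
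$$

Next we use Poisson–Dirichlet weights and their classical invariance under independent reweighting (Ruelle, 1987; Pitman and Yor, 1997). Li and El Gamal (2018) use the same invariance in coding. Let $\Gamma_1<\Gamma_2<\cdots$ be a Poisson process of rate 1 on $(0,\infty)$, and let $\sigma_1,\sigma_2,\dots$ be independent draws from $p$. Give the index $k$ the weight $\Gamma_k^{-1/\beta}$.

For $x\in\mathcal T$, consider the points $\Gamma_k\,y(x)/\sigma_k(x)^\beta$ with $\sigma_k(x)>0$. By the marking and mapping theorems, they again form a Poisson process of rate 1. Call them $\Gamma_1^x<\Gamma_2^x<\cdots$. The non-zero products $\Gamma_k^{-1/\beta}\sigma_k(x)$, in decreasing order, are then $(y(x)/\Gamma_j^x)^{1/\beta}$.

Chernoff's bound gives $\mathbf P(\Gamma_j\notin[j/2,2j])\le2e^{-j/6}$, and $\mathbf P(\Gamma_1\ge1/2)>1/2$. Put $N_t:=A(t+1)$, where $A$ is a large integer depending on $|\mathcal X|$. A union bound over all words shows that there is a realization with $\Gamma_1\ge1/2$ and
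$$
j/2\le\Gamma_j^x\le2j\qquad\text{for all }x\in\mathcal T,\ j\ge N_{|x|}.
$$
Fix such a realization, and put $\alpha:=(1+\beta)/2$. For $|x|=t$ we have $\Gamma_1^x\le2N_t$. Since $\alpha/\beta>1$,
$$
\sum_j(\Gamma_1^x/\Gamma_j^x)^{\alpha/\beta}
\le N_t+\sum_{j>N_t}(4N_t/j)^{\alpha/\beta}\le c(t+1). \tag{6}
$$
For the empty word, (6) and $\Gamma_1\ge1/2$ give $\sum_k\Gamma_k^{-1/\beta}\le c$.

Let $W_0$ be obtained by normalizing the weights and merging indices with equal $\sigma_k$. Then $\nu_0(x)^\beta\ge y(x)/(cN_t)$, so (5) gives (3).

Before merging, the $j$th largest posterior weight $\pi_j$ is at most $(\Gamma_1^x/\Gamma_j^x)^{1/\beta}$. By Jensen's inequality the entropy is at most $(1-\alpha)^{-1}\log\sum_j\pi_j^\alpha$. Merging does not increase entropy, so (6) gives (4).

*Step 2: an average over weights, and the constants.* Write $u_+:=\max(u,0)$, and define $\psi$ on $\mathbb R$ by
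$$
\psi(0)=0,\qquad\psi'(u)=1/\log(e^2+u_+).
$$
This function is increasing and concave. It equals $u/2$ for $u\le0$ and is at most $cu/\log(2+u)$ for $u\ge0$.

For a cutoff $U>0$, let $g(u):=e^{-\psi(u)}\mathbf 1\{u\le U\}$, which is non-increasing. For a function $f$ of a weight $w>0$, write
$$
\langle f\rangle:=\int_{\mathbb R}f(e^{-u})\,e^ug(u)\,du.
$$
This is integration against a finite measure. None of our constants will depend on $U$. In particular,
$$
\langle\min(w,3)\rangle\le3\int_{-\infty}^0e^{u/2}du+\int_0^\infty e^{-\psi(u)}du\le c. \tag{7}
$$

There is an absolute constant $c_0$ such that, for $q\ge3$, $u\le2q^2$ and $k\in\{0,1\}$,
$$
\int_0^\infty v^kg(u+v)\,dv\le c_0(\log q)^{k+1}g(u). \tag{8}
$$
Indeed, with $Q:=e^2+2q^2$ we have $g(u+v)\le g(u)e^{-v/\log(Q+v)}$. Bound $\log(Q+v)$ by $\log(2Q)$ for $v\le Q$ and by $\log(2v)$ for $v>Q$, and integrate.

Set
$$
B:=\max\Big\{1+\frac4{1-\beta},\ 26,\ 2+12\sqrt{c_0}\Big\},\qquad
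c_1:=2+28c_0,\qquad
\theta:=\min\Big\{\frac1{8B},\frac1{16c_1}\Big\}.
$$
For an integer $t_0\ge\max\{2B,|\mathcal X|\}$, put
$$
q_t:=t+t_0,\qquad\lambda_t:=\log q_t,\qquad\kappa_t:=q_t^3,\qquad\theta_t:=\theta/\lambda_t.
$$
Since $\bar\rho(x)\ge|\mathcal X|^{-t}/2$, inequality (3) implies $\log(\mu(x)/\nu_0(x))\le c(t+1)$. Using this and (4), choose $t_0$, depending only on $\varepsilon$ and $|\mathcal X|$, so large that
$$
\log\frac{\mu(x)}{\nu_0(x)}\le q_t^2,\qquad H_{W_0}(x)\le B\lambda_t-1 \tag{9}
$$
for all $\mu\in\mathcal C$ and all $x\in\mathcal T$ of length $t$.

*Step 3: small entropy limits future disagreement.* Let $\mathcal W:=\{W\in\ell^1(\mathcal C):W\ge W_0\}$. For $W\in\mathcal W$ define
$$
Z_W(x):=\prod_{s=0}^{|x|-1}\big(1+\theta_sV_W(x_{1..s})^2\big),\qquad
F(W):=\sum_x\theta_{|x|}\,\nu_W(x)Z_W(x)V_W(x)^2 .
$$
The part of this sum over $|x|<T$ telescopes to
$$
F_T(W)=\sum_{|x|=T}\nu_W(x)\big(Z_W(x)-1\big). \tag{10}
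$$

Suppose that $H_W(x)\le2B\lambda_{|x|}$ on $\mathcal T$. We claim that, for every $x\in\mathcal T$,
$$
\mathbf E_{\nu_W}\Big[\prod_{s\ge|x|}\big(1+\theta_sV_W(x_{1..s})^2\big)\,\Big|\,x\Big]\le2. \tag{11}
$$
In particular, $F(W)\le\|W\|_1$.

To prove the claim we use entropy as a potential, as in Poland (2006), followed by the argument of Khas'minskii's lemma (1959). Write the mutual information between the model and the next symbol in its two forms, and apply Pinsker's inequality. This gives
$$
V_W(x)\le2\Big(H_W(x)-\sum_a\nu_W(a|x)H_W(xa)\Big).
$$
Since $V_W\le1$ and $\theta_s$ decreases, it follows that
$$
\mathbf E_{\nu_W}\Big[\sum_{s\ge|x|}\theta_sV_W(x_{1..s})^2\,\Big|\,x\Big]\le2\theta_{|x|}H_W(x)\le\frac12 .
$$
Expand the product in (11). By successive conditioning, the terms with $k$ factors have total expectation at most $2^{-k}$. Summing over $k\ge0$ proves (11).

*Step 4: the resulting prior.* Define
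$$
P(W):=\sum_x\exp\big(\kappa_{|x|}(H_W(x)-B\lambda_{|x|})\big),\qquad J:=F+P.
$$
The space $\mathcal W$ is complete in the $\ell^1$ metric. For each $x\in\mathcal T$ the posterior depends continuously on $W\in\mathcal W$. Hence $V_W(x)$ is continuous in $W$, and $H_W(x)$ is lower semicontinuous by Fatou's lemma. Thus $J:\mathcal W\to[0,\infty]$ is lower semicontinuous. By (9) and Step 3,
$$
J(W_0)\le1+\sum_{t\ge0}|\mathcal X|^te^{-\kappa_t}\le2.
$$

Ekeland's variational principle (1974) states the following. If $J$ is a non-negative lower semicontinuous function on a complete metric space with metric $d$, and $J(W_0)<\infty$, then there is a point $W$ with
$$
J(W)+d(W,W_0)\le J(W_0),\qquad J(W')\ge J(W)-d(W,W')\quad\text{for all }W'.
$$
Fix such a $W\in\mathcal W$. The prior of the theorem is $W/\|W\|_1$. From now on we omit the subscript $W$.

We have $\|W\|_1\le3$ and $J(W)\le2$. Every term of $P(W)$ is therefore at most 2, so
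$$
H(x)\le B\lambda_{|x|}+1\qquad(x\in\mathcal T). \tag{12}
$$
This proves (ii).

Fix $\mu\in\mathcal C$. For $w>0$, let $W'$ be obtained by adding $w$ to the weight of $\mu$, and mark the corresponding quantities with a prime. By the choice of $W$ and since $J\ge0$,
$$
J(W')-J(W)\ge-\min(w,2). \tag{13}
$$
We have $\nu'=\nu+w\mu$. Put
$$
z(x):=\frac{w\mu(x)}{\nu'(x)},\qquad
K(x):=\nu'(x)z(x)(1-z(x)),\qquad
\delta(x):=\|\mu(\cdot|x)-\nu(\cdot|x)\|^2\le2,
$$
with $\delta(x):=0$ if $\mu(x)=0$. Note that $K=\nu z=w\mu(1-z)$.

The new posterior is the mixture of the old one and the point mass at $\mu$, with weights $1-z$ and $z$. Therefore
$$
V'=(1-z)V+z(1-z)\delta,\qquad H'\le(1-z)H+h(z), \tag{14}
$$
where $h$ is the binary entropy. By (12) we have $H'\le2B\lambda_{|x|}$, so (11) holds for $W'$, whatever $w$ is.

When $\mu(x)>0$, let $L(x):=\log(\mu(x)/\nu(x))$. Substituting $w=e^{-u}$ and using (9), we have
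$$
z=\frac1{1+e^{u-L}},\qquad e^uz=e^L(1-z),\qquad L\le q_{|x|}^2. \tag{15}
$$

*Step 5: the change in $F$.* Telescope the difference of the two products $Z'$ and $Z$, keeping the old factors before the changed one and the new factors after it. With (10), this gives
$$
\begin{aligned}
F_T(W')-F_T(W)&=\sum_{|x|=T}\nu'(Z'-Z)+\sum_{|x|=T}w\mu(Z-1)\\
&=\sum_{|x|<T}\theta_{|x|}\,\nu'Z\,\big[(V'^2-V^2)R_T+zV^2\big],
\end{aligned}
$$
where
$$
R_T(x):=\mathbf E_{\nu'}\Big[\prod_{|x|<s<T}\big(1+\theta_sV'(x_{1..s})^2\big)\,\Big|\,x\Big].
$$
By (11), $1\le R_T\le2$. By (14), $V'^2\le(1-z)^2V^2+4z(1-z)^2\delta$. So the square bracket is at most
$$
\big((1-z)^2-1+z\big)V^2+8z(1-z)^2\delta=z(1-z)\big(8(1-z)\delta-V^2\big).
$$
Introduce the following functions of $w$:
$$
G:=\sum_x\theta_{|x|}ZKV^2,\qquad S:=\sum_x\theta_{|x|}ZK(1-z)\delta,
$$
$$
D:=\sum_xZKz(1-z)\delta,\qquad M_n:=\sum_{|x|=n}ZK.
$$
Since $K\le\nu$, we have $G\le F(W)\le2$. Letting $T\to\infty$ yields
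$$
F(W')-F(W)\le8S-G. \tag{16}
$$

We next bound $D$ and $M_n$. Suppose $\mu(x)>0$. When $a$ is drawn from $\nu'(\cdot|x)$, the variable $z(xa)$ has mean $z=z(x)$ and variance
$$
z^2(1-z)^2\sum_{a:\,xa\in\mathcal T}\frac{(\mu(a|x)-\nu(a|x))^2}{\nu'(a|x)}\ge z^2(1-z)^2\delta.
$$
Hence $\sum_aK(xa)\le K(x)\big(1-z(1-z)\delta\big)$, and this is trivially true if $\mu(x)=0$. Multiplying by $Z(xa)=Z(x)(1+\theta_{|x|}V(x)^2)$ and summing, we obtain
$$
M_{t+1}\le M_t+\sum_{|x|=t}ZK\big(\theta_tV^2-z(1-z)\delta\big).
$$
Also $M_0\le\min(w,\|W\|_1)$. Consequently,
$$
D\le M_0+G,\qquad M_n\le M_0+G,\qquad M_0\le\min(w,3). \tag{17}
$$

The terms of $S$ lack the factor $z$ that appears in $D$. Averaging over $w$ recovers it at the price of a logarithm. Fix $x$ with $|x|=t$ and $\mu(x)>0$. For $u\le L$ we have $z\ge1/2$, so (8) gives
$$
\int(1-z)^2g\,du\le2\int z(1-z)^2g\,du+c_0\lambda_t\,g(L).
$$
On $[L-1,L]$ we have $z(1-z)^2\ge1/28$, and so $g(L)\le28\int z(1-z)^2g\,du$. Since $e^uK=\mu(x)(1-z)$, these two inequalities show that
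$$
\langle K(1-z)\rangle\le c_1\lambda_t\langle Kz(1-z)\rangle.
$$
Neither $Z$ nor $\delta$ depends on $w$. Summing over $x$, we get $\langle S\rangle\le c_1\theta\langle D\rangle\le\langle D\rangle/16$. Now (16) and (17) give
$$
\langle F(W')-F(W)\rangle\le\tfrac12\langle M_0\rangle-\tfrac12\langle G\rangle. \tag{18}
$$

*Step 6: the change in $P$.* We show that
$$
\langle P(W')-P(W)\rangle\le c. \tag{19}
$$
The averaging measure is finite and $P(W)<\infty$, so we may average term by term. Terms with $\mu(x)=0$ do not change. Fix any other $x$, and drop the subscript $t=|x|$. The term of $x$ changes by $\Phi\,(e^{\kappa\Delta}-1)$, where
$$
\Phi:=e^{\kappa(H-B\lambda)},\qquad\Delta:=H'-H.
$$
Put $v:=u-L$. By (14) and (15), we have $\Delta\le\log2$ and
$$
\Delta\le z\big(1+\log(1/z)-H\big)\le\min\big\{e^{-H},\ z(v_++2-H)\big\}. \tag{20}
$$
The bound $e^{-H}$ is the maximum of the middle expression over $z$.

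Suppose first that $H\ge B\lambda-2$. By the choice of $B$, we have $H\ge24\lambda$ and $H^2\ge128c_0\lambda^2$. We claim that the average change is non-positive.

By (20), $\Delta$ can be positive only for $v>H-2$. There $\kappa\Delta\le\kappa e^{-H}\le1$, so $e^{\kappa\Delta}-1\le2\kappa z(v+2-H)$. By (12) and (15), $L+H-2\le2q^2$. Thus (8) and (15) bound the contribution of this range to $\langle e^{\kappa\Delta}-1\rangle$ by
$$
2c_0\,\kappa e^L\lambda^2\,g(L+H-2). \tag{21}
$$
For $H/4\le v\le H/2$ we have $\Delta\le-zH/4$ and $\kappa zH/4\le\kappa e^{-H/8}\le1$. Hence $e^{\kappa\Delta}-1\le-\kappa zH/8$. In this range $e^uz\ge e^L/2$, so its contribution is at most
$$
-\tfrac1{64}\,\kappa e^LH^2\,g(L+H/2). \tag{22}
$$
Since $g$ is non-increasing and $H^2\ge128c_0\lambda^2$, the sum of (21) and (22) is non-positive. The remaining values of $v$ have $\Delta\le0$. This proves the claim.

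Suppose now that $H<B\lambda-2$. Then $\Phi\le e^{-2\kappa}$ and $\Delta\le1$, so the change is at most $\kappa e^{-\kappa}\Delta_+$. The function $z(1+\log(1/z))$ increases on $(0,1]$, and $L\le q^2$. Therefore (20) gives
$$
\Delta_+\le(u_++2)\min\{1,e^{q^2-u}\},
$$
and so $\langle\Delta_+\rangle\le ce^{q^2}$. The total contribution of all such words is at most
$$
c\sum_{t\ge0}|\mathcal X|^t\,q_t^3\,e^{q_t^2-q_t^3}\le c .
$$
This proves (19).

*Step 7: the loss bounds.* Average (13), and use (7), (18) and (19). We obtain
$$
-c\le\tfrac12\langle M_0\rangle-\tfrac12\langle G\rangle+c.
$$
By (7) and (17), it follows that $\langle G\rangle\le c$, and then that $\langle M_n\rangle\le c$ for every $n$. Integration over $[L-1,L]$ shows that $\langle K(x)\rangle\ge\mu(x)g(L(x))/(1+e)$. Letting $U\to\infty$, we arrive at
$$
\mathbf E_\mu\big[Z(x_{1..n})\,e^{-\psi(L(x_{1..n}))}\big]\le c
\qquad\text{for all }\mu\in\mathcal C\text{ and all }n. \tag{23}
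$$

Now let $n\ge2$, and let $\tau$ and $\mu\in\mathcal C$ be such that $d_n(\tau,\rho)$ and $d_n(\tau,\mu)$ are finite. We have $\nu\ge\nu_0$ and $d_n(\tau,\bar\rho)\le d_n(\tau,\rho)+\log2$. So (1) and (3) give
$$
\mathbf E_\tau L(x_{1..n})\le(1+\varepsilon)d_n(\tau,\rho)+c\log n. \tag{24}
$$
The normalized mixture has loss
$$
d_n\big(\tau,\nu/\|W\|_1\big)=d_n(\tau,\mu)+\mathbf E_\tau L(x_{1..n})+\log\|W\|_1.
$$
Taking the infimum over $\mu$ proves (i).

Finally, apply (1) to (23), and use the concavity of $\psi$ together with (24):
$$
\mathbf E_\tau\log Z(x_{1..n})
\le d_n(\tau,\mu)+\psi\big(\mathbf E_\tau L(x_{1..n})\big)+c
\le d_n(\tau,\mu)+\frac{c\,r_n}{\log(2+r_n)} .
$$
Since $\log(1+y)\ge y/2$ on $[0,1]$,
$$
\log Z(x_{1..n})\ge\frac{\theta}{2\lambda_n}\sum_{t=0}^{n-1}V(x_{1..t})^2 .
$$
As $\lambda_n\le c\log n$, taking the infimum over $\mu$ proves (iii). ∎

## References

A. Bhattacharya, D. Pati and Y. Yang. Bayesian fractional posteriors. *Annals of Statistics*, 47, 2019.

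I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 47, 1974.

P. Grünwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning*, 66, 2007.

P. Grünwald and T. van Ommen. Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Analysis*, 12, 2017.

R. Z. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications*, 4, 1959.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64, 2018.

J. Q. Li. *Estimation of Mixture Models*. PhD thesis, Yale University, 1999.

Q. Li, X. Mao, S.-H. Teng and G. Yang. Prediction under imperfect compression: a theory of approximate MDL. arXiv:2606.04834, 2026.

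J. Pitman and M. Yor. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Annals of Probability*, 25, 1997.

J. Poland. The missing consistency theorem for Bayesian learning: stochastic model selection. In *Algorithmic Learning Theory*, pages 259–273, 2006.

J. Poland and M. Hutter. Asymptotics of discrete MDL for online prediction. *IEEE Transactions on Information Theory*, 51, 2005.

D. Ruelle. A mathematical reformulation of Derrida's REM and GREM. *Communications in Mathematical Physics*, 108, 1987.

D. Ryabko. On finding predictors for arbitrary families of processes. *Journal of Machine Learning Research*, 11:581–602, 2010.

D. Ryabko. On the relation between realizable and nonrealizable cases of the sequence prediction problem. *Journal of Machine Learning Research*, 12:2161–2180, 2011.

D. Ryabko. Things Bayes can't do. In *Algorithmic Learning Theory*, 2016. arXiv:1610.08239.

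D. Ryabko. Universality of Bayesian mixture predictors. In *Algorithmic Learning Theory*, PMLR 76:57–71, 2017.

D. Ryabko. On asymptotic and finite-time optimality of Bayesian predictors. *Journal of Machine Learning Research*, 20, 2019.

D. Ryabko. *Universal Time-Series Forecasting with Mixture Predictors*. Springer, 2020. arXiv:2010.00297.

L. Schwartz. On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4, 1965.

C. R. Shalizi. Dynamics of Bayesian updating with dependent data and misspecified models. *Electronic Journal of Statistics*, 3, 2009.
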